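# Sharp growth of controlled solutions of the linear Korteweg–de Vries–Burgers equation on a half-line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast solutions of $u_t=u_{xxx}+u_{xx}$, $x>0$, must be allowed to grow for boundary controllability to hold. For nondecreasing $\Phi\ge0$, any two $L^2$ states can be joined by a solution with $\|u\|_{L^2((0,R)\times(0,T))}=O(e^{\Phi(R)})$ if and only if $\liminf_{R\to\infty}e^{-R/3}\Phi(R)>0$. Exact controllability thus requires doubly exponential growth. In contrast, if $\Phi(R)=R\,\omega(R)$ with $\omega$ positive, continuous and nondecreasing, null controllability holds if and only if $\int^\infty\omega^{-2}<\infty$. An explicit target shows that a controllability theorem of Esquivel and Rivas is false as stated, and we find the exact range of weights in which it holds.

## 1. Introduction

We study a control problem for the linear Korteweg–de Vries–Burgers (KdV-B) equation on the negative half-line. After the reflection $x\mapsto-x$, the system is

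$$
\begin{cases}
u_t-u_{xxx}-u_{xx}=0, & x>0,\ 0<t<T,\\
u(x,0)=u_0(x), & x>0,\\
u(0,t)=h(t),\quad u_x(0,t)=g(t), & 0<t<T,
\end{cases}\tag{1.1}
$$

and the goal is $u(\cdot,T)=u_T$. As in Rosier [16], one looks for a solution with the prescribed initial and final states, and takes its traces as the controls. The answer depends on the behaviour allowed as $x\to\infty$.

The KdV-B equation goes back to Su and Gardner [18] and describes long waves subject to dispersion and viscosity. Its well-posedness on the positive half-line was studied by Bona, Sun and Zhang [1].

Controllability on a half-line usually fails in the energy class. Micu and Zuazua [14] showed this for the heat equation, and Rosier [16] for the linear KdV equation. Rosier also recovered exact controllability with solutions that are only locally square integrable; see [17] for a second construction and [2] for a recent account. Gallego [5] adapted these ideas to KdV-B on unbounded domains.

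The closest work is that of Esquivel and Rivas [4], who state two results for (1.1). Their Theorem 2.3 says that some $u_0\in L^2$ cannot be driven to zero with bounded energy. Their Theorem 2.4 says that, for $\beta>0$, every target in $L^2(e^{-2\beta x}dx)$ is reached by an $L^2_{loc}$ solution that stays continuous in this weighted space near $t=T$. To our knowledge, the growth at which controllability begins has not been determined.

We find this threshold. For $L^2$ targets it is $\exp(ce^{x/3})$, with $c>0$ arbitrary. We also show that the continuity asserted in [4, Theorem 2.4] fails for every $\beta>0$, although the targets can be reached.

The following heuristic, which the proofs do not use, explains the threshold. A wave packet of frequency $\xi$ moves at speed $3\xi^2$ and is damped at rate $\xi^2$. Over a distance $X$ it therefore loses the factor $e^{-X/3}$, whatever its frequency. It stays near the boundary for a time of order $\xi^{-2}$, so delivering a unit packet at $X$ costs $e^{X/3}/\xi$ in the local space-time $L^2$ norm. Frequencies below $e^{X/3}$ must be supplied from infinity instead, at a cost $e^{c\xi}$.

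Several of our tools are classical. Exponential weights and local smoothing are due to Kato [9], with the sharp smoothing identity in [10]. Cutting off a solution in time through a power series in space is the flatness method, used for KdV in [13] and related to the constructions of Jones [8] and Littman [12]. The integral condition for null controllability, and the quasi-analyticity argument behind it, are of the type introduced by Täcklind [19] for uniqueness in the Cauchy problem; see also [6]. The doubly exponential threshold comes from two further ingredients, Lemma 3.3 and Proposition 4.1.

Section 2 contains the notation and the statements. Section 3 constructs solutions, and Section 4 proves an estimate satisfied by every final state. The theorems are proved in Section 5. The appendices collect the classical results we quote and prove the cut-off lemma.

## 2. Notation and main results

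Fix $T>0$. Put $\mathbb R^+=(0,\infty)$, $\square_R=(0,R)\times(0,T)$ and $P=\partial_t-\partial_x^3-\partial_x^2$. States and solutions are real-valued. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Sobolev spaces on intervals carry the restriction norm. For $s\ge0$ and $\beta\in\mathbb R$, let

$$
H^s_\beta=\{v:\ e^{-\beta x}v\in H^s(\mathbb R^+)\},\qquad L^2_\beta=H^0_\beta .
$$

The letter $\Phi$ always denotes a nondecreasing function from $[0,\infty)$ to $[0,\infty)$. The weight $\gamma$ of the initial state is an arbitrary real number.

**Definition 2.1.** A *trajectory* is a function $u$ that belongs to $L^2(\square_R)$ for every $R$ and satisfies $Pu=0$ in $\mathcal D'(\mathbb R^+\times(0,T))$. It has *growth $\Phi$* if

$$
\sup_{R>0}e^{-\Phi(R)}\|u\|_{L^2(\square_R)}<\infty .
$$

It is *regular* if $u\in C([0,T];L^2(0,R))\cap L^2(0,T;H^1(0,R))$ for every $R$.

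By the equation, a trajectory lies in $H^1(0,T;H^{-3}(0,R))$ and in $H^3(0,R;H^{-1}(0,T))$. Its initial state, final state and controls are therefore defined. Regular trajectories have, locally, the smoothness of the $L^2$ theory of (1.1).

We prove the following.

- **The threshold for exact controllability.**

**Theorem 2.2.** *Let $s\ge0$, $\beta>-\frac13$ and*

$$
\lambda=\frac{\beta+\frac13}{1+s}.
$$

*(i) If $\liminf_{R\to\infty}e^{-\lambda R}\Phi(R)>0$, then every $u_0\in L^2_\gamma$ is joined to every $u_T\in H^s_\beta$ by a trajectory of growth $\Phi$.*

*(ii) If $\liminf_{R\to\infty}e^{-\lambda R}\Phi(R)=0$, then the final states of all trajectories of growth $\Phi$, with arbitrary initial states, meet $H^s_\beta$ in a meagre set.*

- **An explicit target that forces doubly exponential growth.**

**Theorem 2.3.** *Let $0<\mu<b+\frac13$ and $u_T(x)=e^{bx}\sin(e^{\mu x})$. There is $c=c(b,\mu,T)>0$ such that every trajectory with final state $u_T$ satisfies*

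$$
\|u\|_{L^2(\square_R)}\ge\exp(ce^{\mu R})\qquad\text{for all sufficiently large }R.
$$

This applies, for instance, to the smooth and exponentially decaying target $e^{-x/10}\sin(e^{x/5})$.

- **For regular trajectories, no growth bound is enough.**

**Theorem 2.4.** *(i) Every $u_0\in L^2_\gamma$ is joined to every $u_T\in L^2_{loc}([0,\infty))$ by a regular trajectory.*

*(ii) Let $\beta>-\frac13$. For every $\Phi$, the final states of the regular trajectories of growth $\Phi$ meet $L^2_\beta$ in a meagre set.*

- **The threshold for null controllability and for $\beta\le-\frac13$.**

**Theorem 2.5.** *Let $\omega:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, and let $\Phi(R)=R\,\omega(R)$.*

*(i) If $\int_0^\infty\omega^{-2}<\infty$, then every $u_0\in L^2_\gamma$ is joined to every $u_T\in L^2_{-1/3}$, in particular to $0$, by a regular trajectory of growth $\Phi$.*

*(ii) If $\int_0^\infty\omega^{-2}=\infty$, then a trajectory of growth $\Phi$ whose initial and final states have bounded support vanishes identically.*

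Thus null controllability holds with growth $R^{3/2}(\log(2+R))^p$, for large $R$, exactly when $p>\frac12$. Part (ii) contains [4, Theorem 2.3], and applies to every nonzero $u_0$ of bounded support.

**Corollary 2.6.** *Let $\beta\in\mathbb R$ and $0<\epsilon<T/2$. Every $u_0\in L^2(\mathbb R^+)$ is joined to every $u_T\in L^2_\beta$ by a trajectory in*

$$
C([0,\epsilon];L^2(\mathbb R^+))\cap C([T-\epsilon,T];L^2_\beta)
$$

*if and only if $\beta\le-\frac13$.*

This property is asserted for $\beta>0$ in [4, Theorem 2.4]. The proof there needs a forcing term that vanishes near $t=T$, but the forcing contains a term, written $2(\varphi-1)A\nu_2$, that does not. Rosier's theorem [16] is not affected, since its dispersion has the opposite sign. We use no result of [4].

## 3. Analysis of the linear equation

### 3.1. Reduction to the Airy equation

Put $d=T/3$, $\kappa=\beta+\frac13$ and $P_0=\partial_t-\partial_y^3$. Since $(r-\frac13)^3+(r-\frac13)^2=r^3-\frac r3+\frac2{27}$, the substitution

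$$
u(x,t)=e^{-x/3+2t/27}\,w(x-t/3,\,t)\tag{3.1}
$$

turns $Pu=0$ into $P_0w=0$. The states become

$$
w_0(y)=e^{y/3}u_0(y)\quad(y>0),\qquad w_T(y)=e^{y/3+T/27}u_T(y+d)\quad(y>-d).\tag{3.2}
$$

In particular, $\|u_T\|_{H^s_\beta}$ is a constant multiple of $\|e^{-\kappa y}w_T\|_{H^s(-d,\infty)}$.

A solution $w$ on $(-d,\infty)\times(0,T)$ that is square integrable on bounded sets gives a trajectory. Conversely, a trajectory gives a solution $w$ on $\mathbb R^+\times(0,T)$ with

$$
\|w\|_{L^2(\square_R)}\le e^{(R+d)/3}\|u\|_{L^2(\square_{R+d})}.\tag{3.3}
$$

For smooth $\varphi$ with compact support in $\mathbb R^+\times[0,T]$, such a solution satisfies

$$
\langle w(T),\varphi(T)\rangle-\langle w(0),\varphi(0)\rangle=\iint w\,P_0\varphi\,dy\,dt.\tag{3.4}
$$

We fix a smooth function $\zeta$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$.

### 3.2. Solution formulas

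Let $S(t)=e^{t\partial_y^3}$ be the Airy group, and let $K(y,t)=(3t)^{-1/3}\operatorname{Ai}((3t)^{-1/3}y)$. For $t>0$,

$$
S(t)f(y)=\int K(z-y,t)f(z)\,dz,\qquad S(-t)f(y)=\int K(y-z,t)f(z)\,dz.\tag{3.5}
$$

The change of variable $\tau=\xi^3$ and Plancherel's theorem give $\int_{\mathbb R}|\partial_yS(t)f(y)|^2dt=\frac13\|f\|_{L^2}^2$ for every $y$. Since $S(t)$ is unitary, it follows that, uniformly over unit intervals $J$,

$$
\|S(\cdot)f\|_{L^2(-T,T;H^m(J))}\lesssim\|f\|_{H^{m-1}(\mathbb R)},\qquad m=0,1,2.\tag{3.6}
$$

For $m=0$, write $f=f_0+f_1'$ with $f_0,f_1\in L^2$.

For real $\nu$, a shift of contour shows that $e^{-\nu y}S(t)e^{\nu y}$ is the Fourier multiplier $e^{t(i\xi+\nu)^3}$ whenever $\nu t\ge0$. Its modulus is

$$
e^{t\nu^3-3\nu t\xi^2}.\tag{3.7}
$$

**Lemma 3.1.** *Let $f$ be supported in $[-1,\infty)$. Suppose that $f\in H^{-1}(\mathbb R)$, or that $e^{-\nu y}f\in L^2(\mathbb R)$ for some $\nu>0$. Then $S(t)f(y)$ extends holomorphically to $\mathbb C\times\{\operatorname{Re}t>0\}$. In the second case,*

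$$
e^{-\nu y}S(\cdot)f\in C([0,T];L^2(\mathbb R))\cap L^2(0,T;H^1(\mathbb R)).
$$

*Proof.* Let $(y,t)$ range over a compact subset of $\mathbb C\times\{\operatorname{Re}t>0\}$. For large real $z$, the argument of $(3t)^{-1/3}(z-y)$ has modulus at most $\pi/4$. By (A1) in Appendix A, $K(z-y,t)$ and its derivatives are then $O(e^{-cz^{3/2}})$. Hence the first formula in (3.5) extends by density to both classes of data and defines a holomorphic function. The last assertion follows from (3.7). ∎

The next lemma switches off such a solution in finite time. It is proved in Appendix B.

**Lemma 3.2.** *Let $\omega$ be as in Theorem 2.5(i), and let $0<\epsilon<T/2$. Suppose that $v$ solves $P_0v=0$ on $\mathbb R\times(0,T)$ and extends holomorphically to $\mathbb C\times\{0<\operatorname{Re}t<T\}$. Then there is a smooth solution $\mathcal Cv$ on $\mathbb R\times(0,T)$, equal to $v$ for $t\le\epsilon$ and to $0$ for $t\ge T-\epsilon$, such that*

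$$
|\mathcal Cv(y,t)|\lesssim(1+y^2)\,e^{\frac12|y|\omega(|y|)}\qquad(\epsilon\le t\le T-\epsilon).
$$

### 3.3. Decomposition of the target

We split the target into low and high frequencies with respect to the variable $r=e^{\lambda y}$. A fixed frequency in $r$ corresponds to a frequency of order $e^{\lambda y}$ in $y$.

**Lemma 3.3.** *Let $s\ge0$, $\lambda>0$ and $a>0$. If $e^{-\lambda(1+s)y}w_T\in H^s(\mathbb R)$, then*

$$
w_T(y)=f(y)+\sum_{n\ge0}c_ne^{\lambda(n+3/2)y},\qquad f\in H^{-1}(\mathbb R),\qquad |c_n|\lesssim\frac{a^n}{n!}.
$$

*Proof.* Define $V(r)=r^{-3/2}w_T(\lambda^{-1}\log r)$ for $r>0$, and $V=0$ for $r<0$. By hypothesis, for $r>0$,

$$
V(r)=r^{s-1/2}v(\log r)\qquad\text{with }v\in H^s(\mathbb R).
$$

In particular $r^{-s}V\in L^2(\mathbb R^+)$, so $V$ is a tempered distribution.

We claim that $\widehat V$ is square integrable outside every neighbourhood of $0$. This is clear if $s=0$. For $s>0$, consider the integrable function

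$$
j(\sigma)=\Gamma(s)^{-1}(1-e^{-\sigma})^{s-1}e^{-\sigma/2}\mathbf 1_{\sigma>0}.
$$

Euler's beta integral gives

$$
\int j(\sigma)e^{-i\xi\sigma}d\sigma=\frac{\Gamma(\frac12+i\xi)}{\Gamma(s+\frac12+i\xi)}.
$$

This quotient never vanishes, and by Stirling's formula its modulus is comparable to $(1+|\xi|)^{-s}$. Hence $v=j*k$ for some $k\in L^2(\mathbb R)$.

Put $U(r)=r^{-1/2}k(\log r)$ for $r>0$ and $U=0$ for $r<0$, so that $U\in L^2(\mathbb R)$. The substitution $r'=re^{-\sigma}$ gives

$$
V(r)=\frac1{\Gamma(s)}\int_0^r(r-r')^{s-1}U(r')\,dr'.
$$

Therefore $\widehat{e^{-\delta r}V}=(\delta+i\xi)^{-s}\,\widehat{e^{-\delta r}U}$ for $\delta>0$. Letting $\delta\to0$, we get $\widehat V=(i\xi)^{-s}\widehat U$ on $\{\xi\ne0\}$. This proves the claim.

Take a real even function $\chi\in C_0^\infty(-a/2,a/2)$ equal to $1$ near $0$. Define

$$
\widehat E=\chi\widehat V,\qquad\widehat G=\frac{(1-\chi)\widehat V}{i\xi}.
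$$

Then $V=E+G'$ and $G\in L^2(\mathbb R)$. The distribution $\widehat E$ has compact support in $(-a/2,a/2)$, and hence finite order. So $E$ is entire and $|E^{(n)}(0)|\lesssim a^n$. Set $c_n=E^{(n)}(0)/n!$.

With $r=e^{\lambda y}$, we have $w_T=r^{3/2}E(r)+r^{3/2}G'(r)$, and the first term is the stated series. The function $F(y)=r^{1/2}G(r)$ belongs to $L^2(\mathbb R)$, because $dy=dr/(\lambda r)$. Finally,

$$
f:=r^{3/2}G'(r)=\lambda^{-1}F'-\tfrac12F\in H^{-1}(\mathbb R).\qquad∎
$$

### 3.4. Construction of trajectories

**Proposition 3.4.** *Let $\omega$ be as in Theorem 2.5(i), and let $u_0\in L^2_\gamma$. Suppose that the function $w_T$ in (3.2) has the form*

$$
w_T=f+\sum_{n\ge0}c_ne^{z_ny}\qquad\text{on }(-d,\infty),
$$

*where $f\in H^{-1}(\mathbb R)$, $z_n\ge0$, and $\mathcal M(y):=\sum|c_n|e^{z_ny}$ is finite for all real $y$. Then some trajectory joins $u_0$ to $u_T$ and satisfies*

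$$
\|u\|_{L^2(\square_R)}\lesssim\mathcal M(R)+e^{R\omega(R)}\qquad(R>0).
$$

*If $f\in L^2(\mathbb R)$, this trajectory is regular.*

*Proof.* We may assume $\gamma\ge0$. Fix $0<\epsilon<T/2$, extend $w_0$ by zero, and define

$$
v_1=S(t-T)f,\qquad v_2=\sum_{n\ge0}c_ne^{z_ny-z_n^3(T-t)},\qquad v_3=S(t)\big[w_0-\zeta(\cdot+1)\,v_1(0)\big].
$$

The function $v_2$ solves $P_0v_2=0$. It is smooth on $\mathbb R\times[0,T]$, holomorphic on $\mathbb C\times\{\operatorname{Re}t<T\}$, and satisfies $|v_2|\le\mathcal M(y)$. So Lemma 3.2 applies to $v_2$. By Lemma 3.1 with $\nu=\gamma+\frac13$, it also applies to $v_3$. Put

$$
w=v_1+(v_2-\mathcal Cv_2)+\mathcal Cv_3.
$$

Then $P_0w=0$, and

$$
w=v_1+v_3\quad(t\le\epsilon),\qquad w=v_1+v_2\quad(t\ge T-\epsilon).\tag{3.8}
$$

Hence $w(0)=w_0$ on $\mathbb R^+$ and $w(T)=w_T$ on $(-d,\infty)$. Define $u$ by (3.1).

By (3.6) and Lemma 3.1, the contributions of $v_1$ and $v_3$ to $\|u\|_{L^2(\square_R)}$ are $O(e^{CR})$. That of $v_2$ is $O(\mathcal M(R))$, thanks to the factor $e^{-x/3}$. On $[\epsilon,T-\epsilon]$, the terms $\mathcal Cv_2$ and $\mathcal Cv_3$ contribute $O((1+R)^3e^{R\omega(R)/2})$. Since $\omega(R)\to\infty$, the bound follows.

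If $f\in L^2$, regularity follows from (3.6) with $m=1$ and Lemma 3.1. ∎

## 4. An estimate for final states

We show that a final state is the sum of two parts. One is controlled by the solution near the boundary. The other is analytic, and so is exponentially close to polynomials. Write $I_X=(X-\frac12,X+\frac12)$.

**Proposition 4.1.** *There is $C=C(T)$ with the following property. Let $w$ solve $P_0w=0$ on $\mathbb R^+\times(0,T)$, with $w\in L^2(\square_R)$ for all $R$. For every $X\ge2$ and every integer $N\ge1$, there is a real polynomial $q$ of degree less than $N$ such that*

$$
\begin{aligned}
|\langle w(T)-q,\psi\rangle|\le{}&C\|w\|_{L^2(0,T;H^m(0,1))}\|\psi\|_{H^{1-m}}\\
&+2^{-N}e^{CX^{3/2}}\|w\|_{L^2(\square_{X+3})}\|\psi\|_{L^2}
\end{aligned}\tag{4.1}
$$

*for all $\psi\in C_0^\infty(I_X)$ and $m\in\{0,1\}$.*

*Proof.* Put

$$
\eta(y)=\zeta(y)\zeta(X+3-y),\qquad\theta(t)=\zeta(t/T),\qquad\Psi=S(t-T)\psi.
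$$

Let $\mathcal L=3\eta'\partial_y^2+3\eta''\partial_y+\eta'''$. Its coefficients are supported in $(0,1)\cup(X+2,X+3)$. Identity (3.4) with $\varphi=\eta\theta\Psi$ gives

$$
\langle w(T),\psi\rangle=-\int_0^T\!\!\int_0^1\theta w\,\mathcal L\Psi-\int_0^T\!\!\int_{X+2}^{X+3}\theta w\,\mathcal L\Psi+\iint\theta'\eta\,w\Psi.\tag{4.2}
$$

By (3.6), the first integral is bounded by the first term of (4.1). For $m=1$, one first integrates by parts once in the term containing $\Psi_{yy}$.

By (3.5), the other two terms of (4.2) add up to $\int B(z)\psi(z)\,dz$, where

$$
\begin{aligned}
B(z)={}&-\int_0^T\!\!\int_{X+2}^{X+3}\theta w\;\mathcal L\big[K(y-z,T-t)\big]\,dy\,dt\\
&+\iint\theta'\eta\,w\,K(y-z,T-t)\,dy\,dt.
\end{aligned}
$$

We estimate the two kernels for complex $z$ with $|z-X|\le1$. These estimates also justify the change in the order of integration.

In the first integral, $|y-z|\ge1$ and $|\arg(y-z)|\le\pi/6$. By (A1), the kernel is $O\big((T-t)^{-1}e^{-c(T-t)^{-1/2}}\big)$. It is thus bounded uniformly in $t$ and $X$.

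In the second integral, $T-t\ge T/4$ and $|y-z|\le X+4$. By (A1), the kernel is at most $e^{CX^{3/2}}$ in modulus.

So $B$ is holomorphic in the disc $|z-X|<1$ and real on its real diameter. After enlarging $C$, it satisfies

$$
\sup|B|\le\tfrac12e^{CX^{3/2}}\|w\|_{L^2(\square_{X+3})}.
$$

Let $q$ be the Taylor polynomial of $B$ at $X$ of order $N-1$. Cauchy's estimates give $|B-q|\le2^{1-N}\sup|B|$ on $I_X$, and (4.1) follows. ∎

**Lemma 4.2.** *For every $X$ and $N\ge1$, there is a real $\psi\in C_0^\infty(I_X)$, orthogonal to all polynomials of degree less than $N$, with*

$$
\|\psi\|_{L^2}=1,\qquad\|\psi\|_{H^\sigma(\mathbb R)}\le C_\sigma N^\sigma\quad(\sigma\ge0).
$$

*Proof.* Divide $I_X$ into $N+1$ equal intervals, and place in each a rescaled copy of one fixed bump function. Some normalized linear combination of these $N+1$ functions satisfies the $N$ orthogonality conditions. The supports are disjoint, so the bound holds for integer $\sigma$. The general case follows by interpolation. ∎

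## 5. Controllability

### 5.1. Proof of Theorem 2.2

*The negative part (ii).* Choose $R_n\to\infty$ with $R_n\ge5+d$ and $\Phi(R_n)=o(e^{\lambda R_n})$. Put

$$
X_n=R_n-3-d,\qquad N_n=\lceil2\Phi(R_n)+R_n^2\rceil.\tag{5.1}
$$

Then $N_n=o(e^{\lambda X_n})$. Let $\psi_n$ be given by Lemma 4.2 for $X_n$ and $N_n$. Using (3.2), define bounded linear functionals on $H^s_\beta$ by

$$
\ell_n(u_T)=N_n^{-1}\langle w_T,\psi_n\rangle.
$$

Suppose that $u_T$ is the final state of a trajectory of growth $\Phi$. Since $2\log2>1$, (3.3) gives

$$
2^{-N_n}e^{CX_n^{3/2}}\|w\|_{L^2(\square_{X_n+3})}\lesssim2^{-N_n}e^{CR_n^{3/2}+R_n/3+\Phi(R_n)}\longrightarrow0.\tag{5.2}
$$

Apply (4.1) with $m=0$ and $\psi=\psi_n$. The polynomial drops out, and we obtain $\sup_n|\ell_n(u_T)|<\infty$.

On the other hand, the target for which $w_T=\psi_n$ has norm $O(e^{-\kappa X_n}N_n^s)$ in $H^s_\beta$, and $\ell_n$ takes the value $N_n^{-1}$ on it. Since $\kappa=\lambda(1+s)$,

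$$
\|\ell_n\|\gtrsim\big(e^{\lambda X_n}/N_n\big)^{1+s}\longrightarrow\infty.
$$

By the Banach–Steinhaus theorem, the set on which $\sup_n|\ell_n|<\infty$ is meagre in $H^s_\beta$.

*The positive part (i).* Choose $a>0$ with $\Phi(R)\ge2ae^{\lambda R}$ for large $R$. Extend $e^{-\kappa y}w_T$ to an element of $H^s(\mathbb R)$, and apply Lemma 3.3. Proposition 3.4 with $\omega(R)=1+R$ gives a trajectory from $u_0$ to $u_T$ with

$$
\|u\|_{L^2(\square_R)}\lesssim e^{3\lambda R/2}\exp(ae^{\lambda R})+e^{R+R^2}\lesssim\exp(2ae^{\lambda R}).
$$

This trajectory has growth $\Phi$. ∎

### 5.2. Proof of Theorem 2.3

By (3.2),

$$
w_T=c_0e^{\nu y}\sin\phi(y),\qquad c_0>0,\quad\nu=b+\tfrac13>\mu,\quad\phi(y)=e^{\mu(y+d)}.
$$

Call an interval between consecutive zeros of $\sin\phi$ an *arch*. On $I_X$ we have $\phi'\asymp e^{\mu X}$. So, for large $X$, the interval $I_X$ contains $4N$ consecutive arches for some $N\asymp e^{\mu X}$. On each of them, $\int\sin^2\phi\asymp e^{-\mu X}$.

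Let $q$ be the polynomial of Proposition 4.1 for these $X$ and $N$. Group the arches into $2N$ disjoint pairs of neighbours. Since $q$ changes sign fewer than $N$ times, there are at least $N$ pairs across which it does not change sign. Each such pair contains an arch on which $q\sin\phi\le0$.

Let $\psi=\sin\phi$ on these arches and $\psi=0$ elsewhere. Then $\psi\in H^1_0(I_X)$, with $\|\psi\|_{L^2}\le1$ and $\|\psi\|_{H^1}\lesssim e^{\mu X}$. Moreover,

$$
\langle w_T-q,\psi\rangle\ge c_0\int e^{\nu y}\psi^2\,dy\gtrsim e^{\nu X}.
$$

Estimate (4.1) extends to this $\psi$ by density. With $m=0$ it gives

$$
e^{\nu X}\lesssim e^{\mu X}\|w\|_{L^2(\square_1)}+2^{-N}e^{CX^{3/2}}\|w\|_{L^2(\square_{X+3})}.
$$

Since $\nu>\mu$, the first term on the right can be absorbed for large $X$. Hence $\|w\|_{L^2(\square_{X+3})}\ge2^Ne^{-CX^{3/2}}$ for large $X$. As $N\asymp e^{\mu X}$, the theorem follows from (3.3) on setting $R=X+3+d$. ∎

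**Remark 5.1.** This lower bound is optimal up to the value of $c$. Expanding the sine in its power series and applying Proposition 3.4 with $f=0$ gives a trajectory from $0$ to $u_T$ of growth $Ce^{\mu R}$.

### 5.3. Proof of Theorem 2.4

*Part (ii).* Take any sequence $R_n\to\infty$ with $R_n\ge5+d$. Define $X_n$, $N_n$ and $\psi_n$ as in Section 5.1, but now put $\ell_n(u_T)=\langle w_T,\psi_n\rangle$.

For a regular trajectory of growth $\Phi$, the limit (5.2) still holds, and $w\in L^2(0,T;H^1(0,1))$. So (4.1) with $m=1$ gives $\sup_n|\ell_n(u_T)|<\infty$. The norm of $\ell_n$ on $L^2_\beta$ is at least $ce^{\kappa X_n}$, which tends to infinity because $\kappa>0$. The Banach–Steinhaus theorem applies as before.

*Part (i).* By approximating $w_T$ on successive unit intervals, choose a continuous function $v$ on $[-d,\infty)$ with $w_T-v\in L^2(-d,\infty)$. By (A5), there is an entire function $E(r)=\sum c_nr^n$ with real coefficients such that

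$$
|E(r)-v(\log r)|\le(1+r)^{-1}\qquad(r\ge e^{-d}).
$$

Then $f=(w_T-E(e^y))\mathbf 1_{y>-d}$ belongs to $L^2(\mathbb R)$. Apply Proposition 3.4 with $z_n=n$. ∎

### 5.4. Proof of Theorem 2.5

*Part (ii).* Choose $L\ge1+d$ such that $w(0)$ and $w(T)$ vanish for $y>L$. For $Y\ge L$ and $z\in\mathbb C$, put

$$
\mathcal A(z)=\iint w\;P_0\big[\zeta(y-Y)e^{-zy-z^3t}\big]\,dy\,dt.
$$

The exponential is annihilated by $P_0$, so the integrand is supported in $Y<y<Y+1$. Hence $\mathcal A$ is entire. By (3.4), it does not depend on $Y$.

If $|\arg z|\le\pi/6$, then $\operatorname{Re}z^3\ge0$. Using (3.3) and $Y+1+d\le2Y$, we get, uniformly in $Y\ge L$,

$$
|\mathcal A(z)|\lesssim(1+|z|)^2\exp\big(-Y\operatorname{Re}z+Y/3+2Y\omega(2Y)\big).\tag{5.3}
$$

Taking $Y=L$ shows that $\mathcal B(\tau)=\mathcal A(\tau^{1/3})/(1+\tau)$ is bounded and holomorphic in $\{\operatorname{Re}\tau>0\}$. It is also continuous up to the boundary.

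Let $\rho\ge4$. If $Y\ge L$ and $8\omega(2Y)\le\rho$, then (5.3) at $z=\rho e^{i\pi/6}$ gives

$$
\log|\mathcal B(i\rho^3)|\le C-Y\Big(\frac{\sqrt3}2\rho-\frac13-\frac\rho4\Big)\le C-\frac{\rho Y}2.
$$

Let $D(\rho)\in[0,\infty]$ be the measure of the set of such $Y$. It follows that $\log|\mathcal B(i\rho^3)|\le C-\rho D(\rho)/2$. By Tonelli's theorem,

$$
\int_4^\infty\frac{D(\rho)}{\rho^3}\,d\rho=\frac12\int_L^\infty\frac{dY}{\max\{4,8\omega(2Y)\}^2}=\infty.
$$

The substitution $\sigma=\rho^3$ now gives $\int_{\mathbb R}(1+\sigma^2)^{-1}\log|\mathcal B(i\sigma)|\,d\sigma=-\infty$. By (A3), $\mathcal B\equiv0$, and so $\mathcal A\equiv0$ on $\mathbb C$.

For $y>L$, the function $\widetilde w(y,\tau)=\int_0^Te^{-\tau t}w(y,t)\,dt$ solves $\widetilde w_{yyy}=\tau\widetilde w$. Thus, for $\tau\neq0$,

$$
\widetilde w(y,\tau)=\sum_{p^3=\tau}\alpha_pe^{py}.
$$

If $z^3=\tau$, integration by parts in the definition of $\mathcal A$ yields

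$$
\mathcal A(z)=-\sum_{p^3=\tau}\alpha_p\,(p^2+pz+z^2)\int e^{(p-z)y}\zeta'(y-Y)\,dy=-3z^2\alpha_z.
$$

All three coefficients therefore vanish. So $w=0$ for $y>L$, and $u=0$ for $x>L+d$. The characteristic lines of $P$ are the lines $t=\text{const}$, so (A4) gives $u\equiv0$.

*Part (i).* If $u_T\in L^2_{-1/3}$, then $w_T\in L^2(-d,\infty)$. Apply Proposition 3.4, with $f$ the extension of $w_T$ by zero and all $c_n=0$. ∎

### 5.5. Proof of Corollary 2.6

Let $\beta>-\frac13$. Choose $b\in(-\frac13,\beta)$ and $0<\mu<b+\frac13$. The target of Theorem 2.3 then belongs to $L^2_\beta$. A trajectory in $C([T-\epsilon,T];L^2_\beta)$ has at most exponential growth on $(T-\epsilon,T)$. By Theorem 2.3, applied on that time interval, it cannot end at this target.

Now let $\beta\le-\frac13$, so that $L^2_\beta\subset L^2_{-1/3}$. Take the trajectory constructed for Theorem 2.5(i), with the given $\epsilon$ and with $\gamma=0$. By (3.8) and Lemma 3.1 with $\nu=\frac13$, it belongs to $C([0,\epsilon];L^2(\mathbb R^+))$.

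For $t\ge T-\epsilon$, we have $w=S(t-T)f$ with $e^{-\kappa y}f\in L^2(\mathbb R)$. Since $\kappa(t-T)\ge0$, formula (3.7) gives $e^{-\kappa y}w\in C([T-\epsilon,T];L^2(\mathbb R))$. Hence $u\in C([T-\epsilon,T];L^2_\beta)$. ∎

## Appendix A. Classical results used

**(A1)** *Airy bounds* [15, Chapter 11]. For every $j\ge0$, $|\operatorname{Ai}^{(j)}(z)|\le C_je^{|z|^{3/2}}$ on $\mathbb C$. There is $c>0$ such that $|\operatorname{Ai}^{(j)}(z)|\le C_je^{-c|z|^{3/2}}$ for $|\arg z|\le\pi/4$.

**(A2)** *Bump functions* [7, Theorem 1.3.5]. Let $a_1\ge a_2\ge\dots>0$ with $a=\sum a_k<\infty$. There is $\varrho\in C_0^\infty(\mathbb R)$, supported in $[0,a]$, with $\int\varrho=1$ and $|\varrho^{(k-1)}|\le2^{k-1}/(a_1\cdots a_k)$ for all $k\ge1$.

**(A3)** *The logarithmic integral* [11, Chapter III]. If $F\not\equiv0$ is bounded and holomorphic in the right half-plane and continuous up to its boundary, then $\int_{\mathbb R}(1+\sigma^2)^{-1}\log|F(i\sigma)|\,d\sigma>-\infty$.

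**(A4)** *Holmgren's theorem* [7, Theorem 8.6.8]. Let $\Omega_1\subset\Omega_2$ be open convex sets, and let $P$ have constant coefficients. Suppose that every characteristic hyperplane meeting $\Omega_2$ also meets $\Omega_1$. Then a distribution solution of $Pu=0$ in $\Omega_2$ that vanishes in $\Omega_1$ vanishes in $\Omega_2$.

**(A5)** *Carleman's approximation theorem* [3]. If $F:\mathbb R\to\mathbb R$ and $\delta:\mathbb R\to(0,\infty)$ are continuous, there is an entire function $E$, real on $\mathbb R$, with $|F-E|<\delta$ on $\mathbb R$.

## Appendix B. Proof of the cut-off lemma

We prove Lemma 3.2. For $k\ge1$, define $y_k$ by $y_k\omega(y_k)=k$, and put

$$
p_k=\frac{\omega(y_k)^3}{16},\qquad M_k=p_1\cdots p_k,\qquad M_0=1.
$$

The sequence $p_k$ is nondecreasing.

Let $D(\rho)$ be the measure of $\{y>0:\omega(y)\le\rho\}$. If $\omega(y_k)\le\rho$, then $k\le\rho D(\rho)$. Therefore

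$$
\sum_k\omega(y_k)^{-3}=3\int_0^\infty\frac{\#\{k:\omega(y_k)\le\rho\}}{\rho^4}\,d\rho\le3\int_0^\infty\frac{D(\rho)}{\rho^3}\,d\rho=\frac32\int_0^\infty\frac{dy}{\omega(y)^2}<\infty.
$$

So $\sum1/p_k<\infty$, and monotonicity gives $k/p_k\to0$.

Apply (A2) with $a_k=\min\{2/p_k,\delta\}$, where $\delta$ is so small that $\sum a_k<T-2\epsilon$. Translate $\varrho$ so that it is supported in $(\epsilon,T-\epsilon)$, and put $\theta(t)=\int_t^\infty\varrho$. Since $a_k=2/p_k$ for all large $k$, we have $|\theta^{(k)}|\lesssim M_k$, uniformly in $k$.

Let $\phi_j(t)=\partial_y^jv(0,t)$ for $j=0,1,2$. On $[\epsilon,T-\epsilon]$, Cauchy's estimates give

$$
|\phi_j^{(k)}|\lesssim(2/\epsilon)^kk!\lesssim M_k.
$$

Since $M_lM_{k-l}\le M_k$, Leibniz's rule yields $|(\theta\phi_j)^{(k)}|\lesssim2^kM_k$. For $\epsilon\le t\le T-\epsilon$, define

$$
\mathcal Cv(y,t)=\sum_{j=0}^2\sum_{k\ge0}(\theta\phi_j)^{(k)}(t)\,\frac{y^{3k+j}}{(3k+j)!}.\tag{B.1}
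$$

As $2^kM_k\le(\omega(y_k)/2)^{3k}$, this series is dominated by a constant times

$$
(1+y^2)\Big(1+\sum_{k\ge1}\frac{(|y|\,\omega(y_k)/2)^{3k}}{(3k)!}\Big).
$$

The terms with $y_k\le|y|$ add up to at most $e^{|y|\omega(|y|)/2}$. If $y_k>|y|$, then $|y|\omega(y_k)\le k$, and the $k$-th term is at most $(e/6)^{3k}$. This proves the stated bound.

It also shows that $\sum2^kM_ky^{3k}/(3k)!$ is entire. Hence (B.1) may be differentiated term by term any number of times, and $P_0\mathcal Cv=0$.

Near $t=\epsilon$ we have $\theta=1$. Since $\partial_y^{3k+j}v(0,t)=\phi_j^{(k)}(t)$, the series (B.1) is there the Taylor series of the entire function $v(\cdot,t)$, and so equals $v$. Near $t=T-\epsilon$ it vanishes. Extending $\mathcal Cv$ by $v$ for $t<\epsilon$ and by $0$ for $t>T-\epsilon$ completes the proof. ∎

## References

1. J. L. Bona, S. M. Sun, B.-Y. Zhang, Non-homogeneous boundary value problems for the Korteweg–de Vries and the Korteweg–de Vries–Burgers equations in a quarter plane, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 25 (2008), 1145–1185.
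2. R. de A. Capistrano-Filho, F. A. Gallego, Another look at the control properties of the Korteweg–de Vries equation, arXiv:2409.15571.
3. T. Carleman, Sur un théorème de Weierstrass, *Ark. Mat. Astr. Fys.* 20B (1927), 1–5.
4. L. Esquivel, I. Rivas, $L^2$ well-posedness and bounded controllability for the Korteweg–de Vries–Burger equation in a half-plane, arXiv:2502.06457.
5. F. A. Gallego, Controllability aspects of the Korteweg–de Vries Burgers equation on unbounded domains, arXiv:1702.05631.
6. I. M. Gelfand, G. E. Shilov, *Generalized Functions, Vol. 3*, Academic Press, 1967.
7. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.
8. B. F. Jones, Jr., A fundamental solution for the heat equation which is supported in a strip, *J. Math. Anal. Appl.* 60 (1977), 314–324.
9. T. Kato, On the Cauchy problem for the (generalized) Korteweg–de Vries equation, *Adv. Math. Suppl. Stud.* 8 (1983), 93–128.
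10. C. E. Kenig, G. Ponce, L. Vega, Oscillatory integrals and regularity of dispersive equations, *Indiana Univ. Math. J.* 40 (1991), 33–69.
11. P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.
12. W. Littman, Boundary control theory for hyperbolic and parabolic partial differential equations with constant coefficients, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4) 5 (1978), 567–580.
13. P. Martin, I. Rivas, L. Rosier, P. Rouchon, Exact controllability of a linear Korteweg–de Vries equation by the flatness approach, *SIAM J. Control Optim.* 57 (2019), 2467–2486.
14. S. Micu, E. Zuazua, On the lack of null-controllability of the heat equation on the half-line, *Trans. Amer. Math. Soc.* 353 (2001), 1635–1659.
15. F. W. J. Olver, *Asymptotics and Special Functions*, Academic Press, 1974.
16. L. Rosier, Exact boundary controllability for the linear Korteweg–de Vries equation on the half-line, *SIAM J. Control Optim.* 39 (2000), 331–351.
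17. L. Rosier, A fundamental solution supported in a strip for a dispersive equation, *Comput. Appl. Math.* 21 (2002), 355–367.
18. C. H. Su, C. S. Gardner, Korteweg–de Vries equation and generalizations III, *J. Math. Phys.* 10 (1969), 536–539.
19. S. Täcklind, Sur les classes quasianalytiques des solutions des équations aux dérivées partielles du type parabolique, *Nova Acta Soc. Sci. Upsal.* (4) 10 (1936), 1–57.
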